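# Provable Limits of Unlearning under the Implicit Bias of Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

On high-dimensional data, one gradient ascent step removes a training point from a classifier that maximizes the Euclidean margin. Adam and sign descent maximize the $\ell_\infty$ margin instead. We ask whether their models can forget in the same way, and show that on Gaussian data they cannot, by any algorithm. Given the exact weights, the deleted point, and all but a slowly growing number of the retained points, no algorithm gets asymptotically closer to the retrained predictor than the original predictor already is. We determine the exact trade-off between this distance and the number of extra bits stored during training, and extend the impossibility to two-layer ReLU networks with near-maximal margin. On a Gaussian mixture where retraining has accuracy tending to one, certified unlearning from the weights and the deleted point has chance-level accuracy. In contrast, for the $\ell_p$ margin with $1<p<\infty$, one mirror ascent step matches retraining. Plain gradient ascent matches it only at $p=2$, and is asymptotically useless exactly when $p\ge3$.

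## 1 Introduction

Machine unlearning asks for the model that training would have produced without a given example, at a cost far below retraining (Cao and Yang, 2015). The cheapest methods are *forget-only*: they read the trained weights and the example to be deleted, and nothing else. The standard such method is gradient ascent on the loss of that example.

Melamed, Yehudai and Vardi (2025) explained why ascent can work. Gradient flow converges in direction to a Karush–Kuhn–Tucker (KKT) point of the Euclidean margin problem. At such a point the weights are a sum with one term per example, and an ascent step of the right size cancels one term. For nearly orthogonal data, they proved that the result is close to an approximate KKT point of the retained data, and that it still generalizes on a Gaussian mixture.

This cancellation depends on the norm, and the norm is chosen by the optimizer. We therefore ask:

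> *With the data and the architecture unchanged, which implicit biases can be undone?*

We answer this for every $\ell_p$ margin with $1<p\le\infty$. The endpoint $p=\infty$, which is the bias of Adam, differs from all the others. Our main contributions are:

- For linear predictors and finite $p$, an explicit mirror ascent step asymptotically closes the whole gap to retraining. We compute the fraction that gradient ascent closes. It is one at $p=2$ and zero for $p\ge3$.
- For $p=\infty$, no algorithm closes a constant fraction of the gap without extra storage, even if it may read 99% of the retained data. We find the optimal fraction for every storage budget.
- The impossibility extends to two-layer ReLU networks with near-maximal $\ell_\infty$ margin.
- On a Gaussian mixture, certified forget-only unlearning can have test accuracy $1-o(1)$ for $p=2$. For $p=\infty$, the best accuracy under an $(\epsilon,\delta)$ certificate is $(1+\delta)/2+o(1)$.

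### Related Work

The closest lower bounds are those of Radić, Singhal and Sanyal (2026) and of Cheng, Shomorony and Zhao (2026). Both use datasets that look identical to the unlearner but have different retrained models, and this is our obstruction too. Radić et al. rule out certificates that hold uniformly over all datasets, and bound what a model must memorize. Cheng et al. prove minimax bounds on a constructed regression problem, allowing access to part of the retained data. These results use specially designed instances. In particular, the impossibility of Radić et al. covers the Euclidean hard-margin classifier as well. Our bounds hold for typical samples from a distribution on which Euclidean unlearning succeeds, so they isolate the effect of the optimizer. They also have matching upper bounds, including the constants.

Cherapanamjeri et al. (2025) study the worst-case space complexity of unlearning. Mavrothalassitis et al. (2025) trace failures of ascent to dependence between the deleted and retained data, whereas our examples can be independent. Habani, Refael and Lindenbaum (2026) find that Adam's KKT conditions give reconstruction attacks little to work with. Our results show that this loss of information also obstructs deletion. The proof in Section 5 adapts the fingerprinting method from differential privacy (Bun, Ullman and Vadhan, 2014; Dwork et al., 2015).

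**Implicit bias and margin maximization.** For linear predictors, steepest descent in a norm maximizes the margin in that norm (Gunasekar et al., 2018), and Adam maximizes the $\ell_\infty$ margin (Zhang, Zou and Cao, 2024). Gronich and Vardi (2026) treat Adam on smooth homogeneous networks. For the Euclidean margin, it is well known that every point becomes a support vector in high dimension (Hsu, Muthukumar and Xu, 2021).

## 2 Settings

**Notations.** We write $[m]=\{1,\dots,m\}$, $\|\cdot\|$ for the Euclidean norm, and $\operatorname{cossim}$ for cosine similarity. Scalar functions act on vectors entrywise. The standard normal distribution function is $\Phi$, and $Q=1-\Phi$. Limits are taken as $m\to\infty$, and "w.h.p." means with probability tending to one. For random quantities, $o(\cdot)$ is meant in probability.

### 2.1 Architectures and training

Let $S=\{(x_i,y_i)\}_{i=1}^m\subseteq\mathbb R^d\times\{\pm1\}$. The trained linear predictor is

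$$
w=\operatorname*{arg\,max}_{\|u\|_p\le1}\ \min_{i\in[m]}y_i\langle u,x_i\rangle. \tag{1}
$$

The problem is convex, so its KKT points are its maximizers. For our data the maximizer is unique w.h.p. The case $p=\infty$ describes Adam.

**Theorem 2.1 (Zhang, Zou and Cao, 2024).** *Run full-batch Adam without a stability constant on the logistic or exponential loss of a linearly separable dataset. Use momentum parameters $\beta_1\le\beta_2$ and learning rates $(t+2)^{-c}$ with $0<c\le1$. If no coordinate of the initial gradient vanishes and (1) has a unique solution $w$ for $p=\infty$, then $w_t/\|w_t\|_\infty\to w$.*

Our two-layer networks are $N(\theta,x)=\sum_{j=1}^nu_j\max(\langle w_j,x\rangle,0)$, with fixed $u_j=\pm1/\sqrt n$ and trained parameters $\theta=(w_1,\dots,w_n)$.

### 2.2 An objective for unlearning

Let $w^{(l)}$ solve (1) without example $l$, and let $\hat w_l\ne0$ be an algorithm's output on request $l$. Put

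$$
\tau_l(u)=1-\operatorname{cossim}(u,w^{(l)}),\qquad \operatorname{res}_l=\frac{\tau_l(\hat w_l)}{\tau_l(w)}.
$$

In the terminology of Melamed et al., the algorithm is $(0,0,\tau)$-successful when $\tau_l(\hat w_l)\le\tau$ for all $l$. The *residual* $\operatorname{res}_l$ compares it with leaving the model unchanged. Retraining has residual $0$, and doing nothing has residual $1$.

### 2.3 Unlearning algorithms

**Definition 2.1.** An *$(h,B)$-algorithm* has a fixed set $H\subseteq[m]$ of $h$ hidden indices. During training it stores $B$ bits, computed arbitrarily from $S$. On request $l$ it reads these bits, the example $(x_l,y_l)$, all examples outside $H$, and the exact real values of $w$, its margin and its KKT multipliers. It may be randomized and computationally unbounded. A *forget-only* algorithm is an $(m,0)$-algorithm.

This class includes ascent followed by fine-tuning on a subsample of the retained data.

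### 2.4 Data

**Assumption 2.2.** The labels are fixed, and $x_i=y_i\mu+\zeta_i$, where $\mu\sim\mathcal N(0,\nu^2I_d/d)$ and the $\zeta_i\sim\mathcal N(0,I_d/d)$ are independent. Moreover, $d/m^2\to\infty$ and $m\nu^2\to0$.

For $\nu=0$ this is the Gaussian example of Melamed et al. For $\nu=d^{-\alpha}$ it is their Gaussian mixture, with a random mean of norm $(1+o(1))d^{-\alpha}$. We use Assumption 2.2 throughout.

## 3 Linear Predictors

For $1<p<\infty$, put $a=1/(p-1)$ and $\psi(t)=\operatorname{sign}(t)|t|^a$. This is the usual link function of $p$-norm mirror descent. Define

$$
\mathcal E(p)=\frac{\Gamma(a/2)^2}{\sqrt\pi\,\Gamma(a-1/2)}\quad\text{for }p<3,\qquad \mathcal E(p)=0\quad\text{for }p\ge3.
$$

**Theorem 3.1.** *For each $1<p<\infty$ there is a constant $C_p$ such that the following hold for $d\ge m^{C_p}$ and any fixed request $l$.*

1. *The mirror ascent step*
$$
\hat w_l=\psi\Big(\psi^{-1}(w)-\frac{x_l}{m\langle w,x_l\rangle}\Big)
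$$
*has $\operatorname{res}_l=o(1)$.*
2. *Let $u$ be any direction computed from $(x_l,y_l)$ alone. Every output in $\operatorname{span}\{w,u\}$ has $\operatorname{res}_l\ge1-\mathcal E(p)-o(1)$. Gradient ascent with the best step size attains this bound. Moreover, $\mathcal E(p)=1$ only for $p=2$.*

The intuition is that stationarity makes $\psi^{-1}(w)$ a sum over examples, so the cancellation has to happen in those coordinates. Gradient ascent treats the slope of $\psi$ as constant. It therefore closes a fraction $(\mathbb E\psi')^2/\mathbb E\psi'^2$ of the gap, with expectations under the Gaussian measure. The denominator is infinite for $p\ge3$. The proof is in Appendix B.1.

At $p=\infty$, the map $\psi$ becomes the sign function and has no inverse. Define

$$
R(\beta)=\sqrt{2\pi}\int_\beta^\infty Q(t)\,dt=e^{-\beta^2/2}-\sqrt{2\pi}\,\beta Q(\beta),
$$

which decreases from $R(0)=1$ to $0$.

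**Theorem 3.2.** *Let $p=\infty$, and let $h\le m$ tend to infinity at any rate. Then $\tau_l(w)=(2/\pi+o(1))/\sqrt m$ uniformly in $l$, and the following hold.*

1. *If $B=o(d\log h/\sqrt m)$, every $(h,B)$-algorithm has $\operatorname{res}_l\ge1-o(1)$ for each fixed request $l$.*
2. *If $B=\lfloor\beta\, d\log_2h/\sqrt{2\pi m}\rfloor$ for a fixed $\beta\ge0$, every $(h,B)$-algorithm has*
$$
\frac1m\sum_{l=1}^m\operatorname{res}_l\ge R(\beta)-o(1).
$$
3. *For the same $B$, some $(h,B)$-algorithm has $\max_l\operatorname{res}_l\le R(\beta)+o(1)$.*

Thus withholding just $\log\log m$ retained examples defeats every algorithm that has no extra storage. Access to 99% of the data does not even change the leading order of the storage needed.

### 3.1 Proof sketch

The predictor is close to $\operatorname{sign}(V)$, where $V=\sqrt d\sum_iy_ix_i$. A deletion flips about $d/(\pi\sqrt m)$ signs, at coordinates where $|V_k|$ is of constant order. An algorithm has to locate these coordinates. The hidden examples leave an uncertainty of order $\sqrt h$ in each $V_k$, so locating one costs $\frac12\log_2h$ bits. The best use of the budget is to record the coordinates with $|V_k|\le\beta$. The others account for a fraction $R(\beta)$ of the flips.

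The difficulty is that $w$ is not a sign vector. Its $m-1$ fractional coordinates, its margin and its multipliers are real numbers that depend on the whole dataset. Lemma B.1 shows that, for our purposes, they are worth only $O(m\log d)$ bits. The proof is in Appendices B.2 and B.3.

## 4 Two-Layer ReLU Networks

For networks the retrained model need not be unique, so we let the algorithm aim at any near-maximizer of the margin. Call $\theta$ *$\eta$-optimal* for a dataset if $\|\theta\|_\infty\le1$ and $\min_iy_iN(\theta,x_i)$ is at least $1-\eta$ times its maximum over the unit cube.

In this section $\nu=0$, the dataset has $m$ points of each label, and half of the $u_j$ are positive. We delete one fixed example from each class. The width $n$ and the integer precision $P\ge1$ may grow with $m$.

**Theorem 4.1.** *Let $\eta=(nP)^{-4}m^{-2}$ and $d\ge m^2/\eta^2$. Let $\theta$ be any $\eta$-optimal network for $S$ with entries in $\frac1P\mathbb Z$; such networks exist w.h.p. Suppose that $\hat\theta$ is computed from $\theta$, the deleted examples, $o(d\log h/\sqrt m)$ stored bits, and all examples except a fixed set of $h\to\infty$ in each class. Then, uniformly over all $\tilde\theta$ that are $\eta$-optimal for the retained data,*

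$$
1-\operatorname{cossim}(\hat\theta,\tilde\theta)\ge\frac{2/\pi-o(1)}{\sqrt m},\qquad 1-\operatorname{cossim}(\theta,\tilde\theta)=\frac{2/\pi+o(1)}{\sqrt m}.
$$

Near-optimality forces each neuron close to the sign of the sum of its class. The remaining freedom holds too few bits to help, even if training uses it deliberately. The proof is in Appendix C.

## 5 Generalization of the Unlearned Classifier

An algorithm might give up on matching the retrained weights and seek any accurate predictor that hides the deleted point. We show that this fails too. Let $\operatorname{acc}(u)$ be the probability, given $\mu$, that the linear predictor $u$ classifies a fresh example correctly.

**Definition 5.1.** An algorithm is *$(\epsilon,\delta)$-certified* for request $l$ if some randomized function $\tilde w$ of the retained data satisfies, for all events $E$,

$$
\Pr[(S,\hat w_l)\in E]\le e^\epsilon\Pr[(S,\tilde w)\in E]+\delta.
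$$

The probabilities include the draw of $S$, and $\tilde w$ is arbitrary. The usual worst-case definitions (Guo et al., 2020; Sekhari et al., 2021) therefore imply this one.

**Theorem 5.1.** *Let $\nu=d^{-\alpha}$ with $0<\alpha<1/4$, and let $m\le d^{\alpha/2}$. Fix a request $l$.*

1. *For $2\le p<\infty$, some forget-only algorithm is $(0,o(1))$-certified and has accuracy $1-o(1)$.*
2. *For $p=\infty$, both $w$ and $w^{(l)}$ have accuracy $1-o(1)$. However, for fixed $\epsilon\ge0$ and $\delta\in[0,1]$, every $(\epsilon,\delta)$-certified forget-only algorithm satisfies*
$$
\mathbb E\operatorname{acc}(\hat w_l)\le\frac{1+\delta}2+o(1).
$$

The last bound is attained by returning $w$ with probability $\delta$ and a fixed vector otherwise.

To prove it, we build a statistic that is centered for every output computed from the retained data. For an output computed from $w$ and $x_l$, the same statistic tracks the output's correlation with $\mu$. Any accuracy above chance then reveals that $x_l$ was used. The proof is in Appendix D.

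## 6 Discussion and future work

Two optimizers can generalize on the same data while only one of them permits forget-only unlearning. The $\ell_\infty$ margin discards the magnitudes of the coordinates of $V$, and these decide which weights a deletion changes. In our linear setting the remedy is simple: store $V$, which is proportional to the loss gradient at zero.

Our linear results concern the limit of training, and Theorem 5.1 concerns linear outputs. Theorem 4.1 covers near-global maximizers at finite precision, but not all KKT points. It would be interesting to treat finite training times, the range $d\lesssim m^2$, the $\ell_1$ margin, and the spectral margin associated with Muon.

## A Proofs of data preliminaries

Write $z_i=\sqrt d\,y_ix_i=\nu b+e_i$, where $b,e_1,\dots,e_m$ are independent standard Gaussian vectors. Let $Z$ have rows $z_i$ and columns $g_k=(g_{ik})_{i\in[m]}$. Put

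$$
V=\sum_iz_i,\qquad \gamma=\min_i\langle w,z_i\rangle,\qquad D=d/\sqrt m.
$$

Both $\sqrt{md}$ and $m\log d$ are $o(D)$.

The pairs $(b_k,g_k)$ are i.i.d., and $V_k\sim\mathcal N(0,m(1+m\nu^2))$. The vector $g_k-V_k\mathbf 1/m$ is standard Gaussian on $\mathbf 1^\perp$ and independent of $V_k$. The density of $|V_k|$ is at most $\sqrt{2/(\pi m)}$, and is asymptotic to this value uniformly on bounded intervals.

**Lemma A.1.** *Let $1/p+1/q=1$ and $r=Cm\,d^{-\min(1/2,1/q)}$ for a large constant $C$. Suppose that $r\le1/2$. With probability at least $1-2e^{-m}$, every minimizer $\lambda$ of $\|Z^\top\lambda\|_q$ subject to $\sum_i\lambda_i=m$ satisfies $\|\lambda-\mathbf 1\|\le r$. On this event, with $v=Z^\top\lambda$, every solution of (1) satisfies*

$$
Zw=\gamma\mathbf 1,\qquad\langle w,v\rangle=\|v\|_q=m\gamma. \tag{2}
$$

**Proof.** Write $Z=(I+\nu^2\mathbf 1\mathbf 1^\top)^{1/2}G$, where $G$ is a standard Gaussian matrix. For $\xi\perp\mathbf 1$ we have $Z^\top(\mathbf 1+\xi)=G^\top(c\mathbf 1+\xi)$, with $c=\sqrt{1+m\nu^2}\to1$. The expectation of $\|G^\top x\|_q$ is a fixed multiple of $\|x\|$, and the factor is at least $d^{1/q}/2$. Moving from $\xi=0$ to $\|\xi\|=r$ therefore raises the expectation by at least $d^{1/q}r^2/(6\sqrt m)$.

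By Schechtman's inequality (Vershynin, 2018, Section 11.1), the increment of $\|G^\top x\|_q-\mathbb E\|G^\top x\|_q$ between $x$ and $x'$ has sub-Gaussian norm $O(\kappa_q\|x-x'\|)$, where $\kappa_q=d^{\max(1/q-1/2,0)}$. By Dudley's tail bound (ibid., Section 8.1), all the increments above are $O(\kappa_qr\sqrt m)$ with probability at least $1-2e^{-m}$. For large $C$, the objective is then larger on the whole sphere $\|\xi\|=r$ than at its center. Convexity gives the first claim.

In particular $\lambda>0$, so the minimax theorem gives $m\gamma=\|v\|_q$. Equality must then hold throughout $m\gamma\le\sum_i\lambda_i\langle w,z_i\rangle\le\|v\|_q$, which proves (2). ∎

The vector $\lambda$ is the vector of KKT multipliers, normalized to sum to $m$. Call any vector with sum $m$ and $\|\lambda-\mathbf 1\|\le r$ *admissible*. By a union bound, the lemma holds w.h.p. for $S$ and for all $m$ retained sets.

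We also use the Vapnik–Chervonenkis inequality (ibid., Section 8.3), combined with bounded differences. With probability at least $1-e^{-m}$, simultaneously for all Boolean combinations $E$ of at most ten affine halfspaces of $\mathbb R^{m+1}$,

$$
\#\{k:(b_k,g_k)\in E\}=d\Pr[(b_1,g_1)\in E]+O(\sqrt{md}). \tag{3}
$$

Let $s=\operatorname{sign}(V)$, $s^{(l)}=\operatorname{sign}(V-z_l)$, and $\Delta_l=\{k:s_k\ne s_k^{(l)}\}$.

**Lemma A.2.** *Let $p=\infty$. The following hold w.h.p., uniformly in $l$.*

1. *The vectors $w$ and $s$ differ in $O(\sqrt{md})$ coordinates, and so do $w^{(l)}$ and $s^{(l)}$.*
2. *For fixed $t\ge0$, $\#\{k\in\Delta_l:|V_k|>t\}=(R(t)/\pi+o(1))D$.*
3. *Every $u$ of norm $\sqrt d$ satisfies $\sqrt{2d\,\tau_l(u)}=\|u-s^{(l)}\|+o(\sqrt D)$. Also, $2d\,\tau_l(w)=(4/\pi+o(1))D$.*

**Proof.** By (2), $w_k=\operatorname{sign}(v_k)$ whenever $v_k\ne0$. For a fixed admissible $\lambda$, the difference $v_k-V_k$ is independent of $V_k$ and has variance at most $r^2$. Hence $\Pr[v_kV_k\le0]\le r/\sqrt m=O(\sqrt{m/d})$, and (3) gives item 1.

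Almost surely, $k\in\Delta_l$ exactly when $s_kg_{lk}>|V_k|$. Given $|V_k|=t$, we have $s_kg_{lk}\sim\mathcal N(t/m,1-1/m)$, so this event has probability $Q(t\sqrt{1-1/m})$. Integrating and applying (3) gives item 2.

Rescaling $w^{(l)}$ to norm $\sqrt d$ moves it by at most $\|w^{(l)}-s^{(l)}\|=o(\sqrt D)$, and similarly for $w$. Item 3 follows, using $\|s-s^{(l)}\|^2=4|\Delta_l|$. ∎

We need one more estimate. Suppose that $X,Y$ are centered and jointly Gaussian, with $\operatorname{Var}Y\ge m$, $|\mathbb E[X\mid Y]|\le|Y|$ and $\operatorname{Var}(X\mid Y)\le\sigma^2$. For $A\le\sigma$, Markov's inequality for $X^2$ given $Y$ yields

$$
\Pr[\,|Y|\le A,\ |X|>L\sigma\,]\le\frac{2A}{L^2\sqrt m}. \tag{4}
$$

## B Proofs for Section 3

### B.1 Proof for Theorem 3.1

Call a quantity *negligible* if it is w.h.p. $O(m^Cd^{-c})$ for positive constants $C,c$ depending only on $p$. For large $C_p$, all the negligible quantities below are $o(1/m)$.

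Equality in Hölder's inequality in (2) gives $w=\psi(v/(m\gamma))$. The mirror step is therefore $\psi((v-z_l)/(m\gamma))$.

Let $\bar\psi$ be $\psi$ normalized in Gaussian $L^2$. Let $G_k$ and $G_k'$ be $V_k$ and $V_k-g_{lk}$ scaled to unit variance, and put

$$
f=d^{-1/2}(\bar\psi(G_k))_k,\qquad f'=d^{-1/2}(\bar\psi(G_k'))_k.
$$

The quantity $\|v-V\|_\infty\le r\max_k\|g_k\|$ is negligible, as is its analogue for the retained set. The function $\psi$ is locally Hölder with polynomial growth, and $\|f\|-1$ and $\|f'\|-1$ are negligible by Chebyshev's inequality. Hence the unit vectors along $w$, $w^{(l)}$ and the mirror step are negligibly far from $f$, $f'$ and $f'$, respectively.

Let $\pi_j$ be the squared coefficients of $\bar\psi$ in the orthonormal Hermite basis, so $\pi_0=0$. Set $\kappa(t)=\sum_j\pi_jt^j$. Up to a negligible error, $\langle f,f'\rangle=\kappa(\rho)$, where $\rho=\operatorname{corr}(G_k,G'_k)=1-(1+o(1))/(2m)$. By monotone convergence,

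$$
2m\,\tau_l(w)\to\sum_jj\pi_j\in[1,\infty]. \tag{5}
$$

Since the mirror step has negligible $\tau_l$, item 1 follows.

For item 2, normalize $u$ and condition on $z_l$. The conditional variances of $\langle u,f\rangle$ and $\langle u,f'\rangle$ are negligible. By Cauchy–Schwarz, the squared conditional mean of $\langle u,f\rangle$ is at most $d^{-1}\sum_k\mathbb E[\bar\psi(G_k)\mid g_{lk}]^2$. This equals $\kappa(\operatorname{corr}(G_k,g_{lk})^2)$ up to a negligible error, and the same reasoning applies to $f'$. The two squared correlations are $(1+o(1))/m$ and $O(m\nu^4)=o(1/m)$. Thus

$$
\langle u,f\rangle^2\le(\pi_1+o(1))/m,\qquad\langle u,f'\rangle^2=o(1/m).
$$

For $u=z_l/\|z_l\|$, the law of large numbers gives $\langle u,f\rangle=\sqrt{(\pi_1+o(1))/m}$.

For unit vectors $f,f',u$ with $c=\langle f,f'\rangle$, the largest squared cosine between $f'$ and a vector in $\operatorname{span}\{f,u\}$ is

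$$
c^2+\frac{(\langle u,f'\rangle-c\langle u,f\rangle)^2}{1-\langle u,f\rangle^2}.
$$

Since $c\to1$, the cosine improves by at most $(\pi_1+o(1))/(2m)$. Equality holds when the optimal positive multiple of $z_l$ is subtracted, which is an ascent step. By (5), the fraction of the gap that is closed tends to $\pi_1/\sum_jj\pi_j$.

For a standard normal $G$, Gaussian integration by parts and Parseval's identity give

$$
\frac{\pi_1}{\sum_jj\pi_j}=\frac{(\mathbb E\psi'(G))^2}{\mathbb E\psi'(G)^2}=\frac{(\mathbb E|G|^{a-1})^2}{\mathbb E|G|^{2a-2}}=\mathcal E(p).
$$

The denominators are infinite exactly when $a\le1/2$, that is, when $p\ge3$. The ratio is one exactly when $\psi'$ is constant, that is, when $p=2$. ∎

### B.2 Lemmas for the proof of Theorem 3.2

Here $p=\infty$. Almost surely, any $m$ of the vectors $\mathbf 1,g_1,\dots,g_d$ are linearly independent. For $F\subseteq[d]$ of size $m-1$, let $\lambda(F)$ be the unique vector with sum $m$ that is orthogonal to all $g_k$ with $k\in F$. Let $k_0$ be the first index outside $F$, and put $K(F)=[d]\setminus(F\cup\{k_0\})$.

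Take $\lambda$ to be an extreme point of the set of minimizers in Lemma A.1. Then $v$ has exactly $m-1$ zeros. It cannot have more, by linear independence. If it had fewer, the objective would be locally affine, hence locally constant, along some line through $\lambda$ in the constraint hyperplane.

So $\lambda=\lambda(F)$ for the zero set $F$ of $v$, and we write $K=K(F)$. By (2), $w_k=\omega_k:=\operatorname{sign}\langle\lambda,g_k\rangle$ for $k\notin F$, and

$$
\sum_{k\in F}w_kg_k-\gamma\mathbf 1=-\sum_{k\notin F}\omega_kg_k. \tag{6}
$$

This invertible system determines $\gamma$ and the remaining coordinates of $w$. In particular, $w$ is unique.

Fix a nonempty set $H$ of hidden rows, and call the other rows *visible*. For a *deterministic* admissible $\lambda$ and a deterministic set $K$ of $d-m$ columns, a *sign rule* is any function of the visible entries of these columns and of the signs $(\omega_k)_{k\in K}$.

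**Lemma B.1.** *Let $\mathcal P$ be a property of an output, a pair $(\lambda,K)$, and $(b_k,g_k)_{k\in K}$. Suppose that, for every deterministic pair, every sign rule has property $\mathcal P$ with probability at most $\varrho$. Consider an algorithm that reads $(w,\gamma,\lambda)$, the visible rows and $B$ stored bits. Its output has property $\mathcal P$, for the actual pair $(\lambda,K)$, with probability at most $2^Bd^{3m}\varrho+o(1)$.*

**Proof.** Condition on the algorithm's coins. Discard the event, of probability $o(1)$, that Lemma A.1 fails or that $\|z_i\|_1>d$ for some $i$.

Fix a candidate set $F$, a candidate stored string, and a candidate value $\omega_0\in\{\pm1\}$ for $\omega_{k_0}$. Condition on the columns in $F$, on $b_{k_0}$, and on the visible entries of $g_{k_0}$. This fixes $\lambda(F)$, which we may assume admissible. It leaves the law of $(b_k,g_k)_{k\in K(F)}$ unchanged.

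Let $\mathbf t\in\mathbb R^H$ be the hidden part of $\omega_0g_{k_0}+\sum_{k\in K(F)}\omega_kg_k$. For each deterministic $t\in\mathbb R^H$, solve (6) with $t$ in place of $\mathbf t$, and run the algorithm on the result with the candidate string. This defines a sign rule $O_t$. When the candidates are correct, the actual output is $O_{\mathbf t}$ and $\|\mathbf t\|_\infty\le d$.

Given also $(b_k,g_k)_{k\in K(F)}$, the vector $\mathbf t$ is Gaussian with identity covariance, because of the noise in column $k_0$. Its conditional density is therefore at most one. By Fubini's theorem,

$$
\Pr[\,O_{\mathbf t}\text{ has }\mathcal P,\ \|\mathbf t\|_\infty\le d\,]\le\int_{[-d,d]^H}\Pr[O_t\text{ has }\mathcal P]\,dt\le(2d)^m\varrho.
$$

Summing over the at most $d^{m-1}2^{B+1}$ candidates proves the lemma. ∎

**Lemma B.2.** *Let $|H|=h\to\infty$ and $B=O(D\log h)$. Fix $A,\varepsilon>0$. If an algorithm as in Lemma B.1 outputs a set $T\subseteq[d]$ of size at most $AD$, then w.h.p.*

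$$
\#\{k\in T:|V_k|\le A\}\le\frac{2B}{\log_2h}+\varepsilon D.
$$

**Proof.** For a deterministic admissible $\lambda$, write

$$
v_k=c_k+\sigma\xi_k,\qquad\sigma\xi_k=\sum_{i\in H}\lambda_ie_{ik},\qquad\sigma=\|\lambda_H\|\ge\sqrt h/2.
$$

The variable $\xi_k$ is standard normal. It is independent of $b_k$ and the visible entries, which together determine $c_k$. Call $k$ a *hit* if $|v_k|\le A+1$ and $|c_k|\le L\sigma$.

We have $\Pr[|V_k|\le A,\ |v_k|>A+1]\le Ar^2/\sqrt m=o(m^{-1/2})$. Apply (4) to $(X,Y)=(c_k,v_k)$, and then apply (3). For a large constant $L$, w.h.p. all but $\varepsilon D/2$ of the coordinates with $|V_k|\le A$ are hits, simultaneously for all admissible $\lambda$.

Now consider a sign rule, and condition on $b$, the visible entries and the signs. This fixes $T$. The events that the various $k\in K$ are hits are conditionally independent, each with probability at most

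$$
\frac{A+1}{\sigma Q(L)}\le\frac{C}{\sqrt h}.
$$

Put $j=\lceil2B/\log_2h+\varepsilon D/4\rceil=O(D)$. The probability that $|T|\le AD$ and $T\cap K$ contains at least $j$ hits is at most

$$
2^{AD}(C/\sqrt h)^j\le2^{-B}\,h^{-\varepsilon D/8}\,2^{O(D)}.
$$

Since $m\log d=o(D)$ and $h\to\infty$, Lemma B.1 shows that w.h.p. the actual set $T\cap K$ contains fewer than $j$ hits. Only $m=o(D)$ coordinates lie outside $K$. ∎

### B.3 Proof for Theorem 3.2

The value of $\tau_l(w)$ is given by Lemma A.2. Fix $\varepsilon\in(0,1)$. For any vector $u$, let $T(u)=\{k:|u_k-w_k|\ge\varepsilon\}$ if this set has size at most $6D/\varepsilon^2$, and let $T(u)=\emptyset$ otherwise. Uniformly in $u$ and $l$,

$$
\|u-s^{(l)}\|^2\ge4(1-\varepsilon)\,|\Delta_l\setminus T(u)|-o(D). \tag{7}
$$

In the first case, each $k\in\Delta_l\setminus T(u)$ with $w_k=s_k$ contributes at least $(2-\varepsilon)^2$. In the second case $\|u-w\|\ge\sqrt{6D}$, while $\|w-s^{(l)}\|=(2/\sqrt\pi+o(1))\sqrt D$. The triangle inequality then gives (7), because $\sqrt6>4/\sqrt\pi$.

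Scale $\hat w_l$ to norm $\sqrt d$ and put $T_l=T(\hat w_l)$. By (7) and Lemma A.2,

$$
\operatorname{res}_l\ge1-\varepsilon-\pi|\Delta_l\cap T_l|/D-o(1). \tag{8}
$$

**Item 1.** Let $u$ be the output, with any scaling. Apply Lemma B.2 with hidden set $H\setminus\{l\}$. For every fixed $A$, only $o(D)$ elements of $T(u)$ have $|V_k|\le A$. Only $(R(A)/\pi+o(1))D$ elements of $\Delta_l$ have $|V_k|>A$. Letting $A\to\infty$ gives $|\Delta_l\cap T(u)|=o(D)$. Since $\varepsilon$ is arbitrary, (7) gives

$$
\|u-s^{(l)}\|^2\ge(4/\pi-o(1))D, \tag{9}
$$

and (8) gives the claim.

**Item 2.** Choose $A_0$ with $R(A_0)\le\varepsilon$, and a set $I$ of $\lceil A_0^2/\varepsilon^2\rceil$ requests. The set $T=\bigcup_{l\in I}T_l$ has size $O(D)$, and is computed without reading the rows in $H\setminus I$. By Lemma B.2,

$$
\#\{k\in T:|V_k|\le A_0\}\le(\beta\sqrt{2/\pi}+o(1))D. \tag{10}
$$

Let $f_k$ be the fraction of requests $l\in I$ with $k\in\Delta_l$, and let $\chi_k=Q(|V_k|)\mathbb 1\{|V_k|\le A_0\}$. Given $|V_k|=t\le A_0$, the vector $(s_kg_{lk})_{l\in I}$ tends to a standard Gaussian in total variation, uniformly in $t$. So for large $m$, the conditional mean of $|f_k-\chi_k|$ is at most $|I|^{-1/2}$. Therefore

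$$
\mathbb E\sum_k|f_k-\chi_k|\le\big(A_0|I|^{-1/2}+R(A_0)/\pi+o(1)\big)D\le2\varepsilon D.
$$

The summands are independent and lie in $[0,1]$, so w.h.p. the sum is at most $3\varepsilon D$. The same concentration argument, together with (10), gives

$$
\begin{aligned}
\sum_{k\in T}\chi_k&\le Q(\beta)\,\#\{k\in T:|V_k|\le A_0\}+\sum_k\big(Q(|V_k|)-Q(\beta)\big)_+\\
&\le\Big(\sqrt{2/\pi}\int_0^\beta Q(t)\,dt+o(1)\Big)D=\frac{1-R(\beta)+o(1)}{\pi}D.
\end{aligned}
$$

The average of $|\Delta_l\cap T_l|$ over $I$ is at most $\sum_{k\in T}f_k$. By (8), the average residual over $I$ is w.h.p. at least $R(\beta)-14\varepsilon$.

This holds uniformly in $I$, and residuals are nonnegative. Averaging over $I$ and using Jensen's inequality gives

$$
\mathbb E\Big(R(\beta)-14\varepsilon-\frac1m\sum_l\operatorname{res}_l\Big)_+\to0.
$$

Since $\varepsilon$ is arbitrary, item 2 follows.

**Item 3.** If $\beta=0$, return $w$. Otherwise fix $0<\beta'<\beta$ and a large constant $L$. The visible rows determine the set

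$$
\Omega=\Big\{k:\Big|\sum_{i\notin H}g_{ik}\Big|\le L\sqrt h\Big\}.
$$

W.h.p. $|\Omega|=O(\sqrt h\,D)$. This is trivial for $h\ge m/2$, and otherwise follows from a density bound and (3).

Store the subset $T=\{k\in\Omega:|V_k|\le\beta'\}$, together with values $\tilde V_k$ within $\varepsilon$ of $V_k$ for $k\in T$. Since $|T|\le(\beta'\sqrt{2/\pi}+o(1))D$, the standard bound on sums of binomial coefficients shows that this takes at most

$$
(\beta'\sqrt{2/\pi}+o(1))\,D\,\big(\tfrac12\log_2h+O(1)\big)\le B
$$

bits w.h.p. On request $l$, output $\operatorname{sign}(\tilde V_k-g_{lk})$ for $k\in T$, and $\operatorname{sign}(w_k)$ elsewhere.

Apart from $o(D)$ coordinates, this output can differ from $s^{(l)}$ only in three cases:

- $k\in\Delta_l$ and $|V_k|>\beta'$. There are $(R(\beta')/\pi+o(1))D$ such coordinates.
- $|V_k-g_{lk}|\le\varepsilon$. There are $O(\varepsilon D)$ of these, by (3).
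- $|V_k|\le\beta'$ and $k\notin\Omega$. There are $O(D/L^2)$ of these, by (3) and (4). Here (4) applies because, given $V_k$, the visible sum has mean $(1-h/m)V_k$ and variance at most $h$.

All three counts are uniform in $l$. Hence $\max_l\operatorname{res}_l\le R(\beta')+O(\varepsilon+L^{-2})+o(1)$. Let $\beta'\to\beta$, $\varepsilon\to0$ and $L\to\infty$ sufficiently slowly. ∎

## C Proofs for Section 4

Put $\bar x_i=\sqrt d\,x_i$, $V^\pm=\sum_{y_i=\pm1}\bar x_i$ and $s^\pm=\operatorname{sign}(V^\pm)$. The *sign network* has $w_j=s^{\operatorname{sign}u_j}$. Let $t=\sqrt{n\eta m}=n^{-3/2}P^{-2}m^{-1/2}$.

**Lemma C.1.** *W.h.p. the sign network is $\eta$-optimal, and every $\eta$-optimal network has $\|w_j-s^{\operatorname{sign}u_j}\|_1=O(tD)$ for all $j$. The same holds for the retained data and its sign network.*

**Proof.** Let $\gamma_0=D\sqrt{2/\pi}$. W.h.p., for every subset $A$ of a class and every $i$,

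$$
\Big\|\sum_{i\in A}\bar x_i\Big\|_1\le(1+\tfrac\eta4)\gamma_0\sqrt{m|A|},\qquad\langle s^{y_i},\bar x_i\rangle\ge(1-\tfrac\eta4)\gamma_0,\qquad|\langle s^{-y_i},\bar x_i\rangle|\le\tfrac\eta4\gamma_0.
$$

Indeed, these are sums of $d$ independent sub-Gaussian terms, with means $\gamma_0\sqrt{m|A|}$, $\gamma_0$ and $0$. The first bound fails with probability at most $e^{-c\eta^2d}$, and each of the others with probability at most $2e^{-c\eta^2d/m}$. A union bound applies because $\eta^2d\ge m^2$.

Measure margins in units of $\sqrt n/(2\sqrt d)$. The sign network has margin at least $(1-\eta/2)\gamma_0$. The margin of any network in the unit cube is at most the average, over its positive neurons, of

$$
M_j=\frac1m\sum_{y_i=1}\max(\langle w_j,\bar x_i\rangle,0)\le(1+\tfrac\eta4)\gamma_0\sqrt{|A_j|/m},
$$

where $A_j$ is the set of positive examples on which neuron $j$ is active. This proves the first claim.

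In an $\eta$-optimal network the average is at least $(1-3\eta/2)\gamma_0$. Hence each $M_j\ge(1+\eta/4-n\eta)\gamma_0$. Since $n\eta\le m^{-2}$, this forces $|A_j|=m$. Thus

$$
\sum_k|V^+_k|\,|s^+_k-w_{jk}|=\|V^+\|_1-mM_j\le n\eta m\gamma_0\le t^2D.
$$

Since $tD\to\infty$, w.h.p. at most $2tD$ coordinates have $|V_k^+|\le t$. They contribute at most $4tD$ to $\|w_j-s^+\|_1$, and the other coordinates contribute at most $tD$. Negative neurons are symmetric. For the retained data, repeat the argument with $m-1$ points per class. ∎

**Proof for Theorem 4.1.** Let $\theta_0$ and $\theta_1$ be the sign networks of the full and retained data. By Lemma C.1, both $\|\theta-\theta_0\|^2$ and $\|\tilde\theta-\theta_1\|^2$ are $o(nD)$. Lemma A.2, applied to each class, gives $\|\theta_0-\theta_1\|^2=(4/\pi+o(1))nD$. Both sign networks have norm $\sqrt{nd}$, so the formula for $\operatorname{cossim}(\theta,\tilde\theta)$ follows.

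By the precision assumption, $\theta$ differs from $\theta_0$ in $O(nPtD)=O(D/(P\sqrt{nm}))$ entries. Listing their positions and values takes

$$
O\Big(\frac{D\log(nPm)}{P\sqrt{nm}}\Big)=o(D)
$$

bits. Let $w^+$ solve (1), with $p=\infty$, for the positive class alone. It differs from $s^+$ in $O(\sqrt{md})=O(D/m^2)$ coordinates. So another $o(D)$ bits recover $s^+$ from $w^+$.

The negative class is independent of the positive class, so we may treat it as part of the algorithm's coins. Scale $\hat\theta$ to norm $\sqrt{nd}$. The mean of its positive neurons is then the output of an $(h,o(D\log h))$-algorithm for the linear predictor $w^+$. By (9) and convexity, the positive neurons contribute at least $\frac n2(4/\pi-o(1))D$ to $\|\hat\theta-\theta_1\|^2$. The same holds for the negative neurons.

Replacing $\theta_1$ by $\tilde\theta$, rescaled to norm $\sqrt{nd}$, changes this distance by $o(\sqrt{nD})$. Dividing the squared distance by $2nd$ completes the proof. ∎

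## D Proofs for Section 5

A fresh example satisfies $\sqrt d\,yx=\nu b+e$ with independent standard Gaussian noise $e$. Hence

$$
\operatorname{acc}(u)=\Phi\big(\nu\langle u,b\rangle/\|u\|\big). \tag{11}
$$

Let $L=3\sqrt{\log d}$ and $\tilde b_k=b_k\mathbb 1\{|b_k|\le L,\ |g_{lk}|\le L\}$. The next lemma concerns one coordinate, so we drop the index $k$.

**Lemma D.1.** *There is a number $M=\sqrt m\,d^{o(1)}$, with $M\ge L$, such that for every deterministic admissible $\lambda$ some function $f_\lambda(b,g)$ satisfies $|f_\lambda|\le M$ and*

$$
\mathbb E\big[f_\lambda\mid b,(g_i)_{i\ne l}\big]=0,\qquad\mathbb E\big[f_\lambda-\tilde b\mid g_l,\ \operatorname{sign}\langle\lambda,g\rangle\big]=0.
$$

**Proof.** Write $x=g_l$, $Y=\sum_{i\ne l}\lambda_ig_i$ and $\omega=\operatorname{sign}(Y+\lambda_lx)$. Put

$$
\phi_\pm(x)=\mathbb E[\tilde b\,\mathbb 1\{\omega=\pm1\}\mid x],\qquad c=\mathbb E\phi_+=-\mathbb E\phi_-.
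$$

The last equality holds because $\mathbb E\tilde b=0$ by symmetry. For an event $E$, let $[E]=\mathbb 1_E/\Pr[E]$. Define

$$
I_\pm=[\,|b|\le1,\ \pm Y>2L\,],\qquad I_0=[\,|b|\le1,\ |Y|<\tfrac12\,],\qquad J_\pm=[\,1\le\pm x\le2\,],
$$

$$
f_0=I_+(\phi_+-cJ_+)+I_-(\phi_-+cJ_-)+cI_0(J_+-J_-).
$$

Let $\mathbb E_0$ refer to the law under which $x$ and $(b,(g_i)_{i\ne l})$ keep their marginals but are independent. Each parenthesis in $f_0$ is a centered function of $x$, so $\mathbb E_0[f_0\mid b,(g_i)_{i\ne l}]=0$.

Since $1/2\le\lambda_l\le2$, the sign $\omega$ equals $+1$, $-1$ and $\operatorname{sign}x$ on the supports of the three terms, respectively. Therefore $\mathbb E_0[f_0\mathbb 1\{\omega=\pm1\}\mid x]=\phi_\pm(x)$.

The density of this product law relative to the true law is

$$
\Lambda=\frac1{\sqrt{1+\nu^2}}\exp\Big(\frac{(x-\nu b)^2}2-\frac{x^2}{2(1+\nu^2)}\Big).
$$

Thus $f_\lambda=\Lambda f_0$ satisfies both identities.

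On its support $|b|\le1$ and $|x|\le L$, so $\Lambda\le2$ for large $d$. Also $|\phi_\pm|,|c|\le L$ and $J_\pm=O(1)$. Given $b\in[-1,1]$, the variable $Y$ is Gaussian, with mean at most $m\nu\le1$ in absolute value and variance in $[m/2,2m]$. Hence $I_0=O(\sqrt m)$ and $I_\pm\le Ce^{CL^2/m}=d^{o(1)}$. ∎

**Proof for Theorem 5.1, item 1.** By Appendix B.1, w.h.p. $v=m\langle w,z_l\rangle\psi^{-1}(w)$, which a forget-only algorithm can compute. Let $v^{(l)}$ be the corresponding vector for the retained data. With $\xi\sim\mathcal N(0,I_d)$ and $\sigma=m\log d$, take

$$
\hat w_l=v-z_l+\sigma\xi,\qquad\tilde w=v^{(l)}+\sigma\xi.
$$

Since $q\le2$ and $\|Z\|_{\rm op}=O(\sqrt d)$ w.h.p., Lemma A.1 puts both means within $O(m)$ of $V-z_l$. For such $S$, the two output laws are at total variation distance $O(1/\log d)$. This gives the certificate.

Moreover, $\langle\hat w_l,b\rangle=(1+o(1))m\nu d$ and $\|\hat w_l\|=O(\sigma\sqrt d)$ w.h.p. The argument of $\Phi$ in (11) is therefore $\Omega(\nu^2\sqrt d/\log d)$, which diverges because $\alpha<1/4$. ∎

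**Proof for Theorem 5.1, item 2.** The sum $\langle s,b\rangle$ has mean $\Theta(d\nu\sqrt m)$ and variance at most $d$. By Lemma A.2, $|\langle w-s,b\rangle|=O(\sqrt{md\log d})$ w.h.p., which is of smaller order. Thus $\nu\langle w,b\rangle/\|w\|=\Omega(\nu^2\sqrt{md})\to\infty$. The same argument applies to $w^{(l)}$, so both accuracies tend to one.

Now take a certified algorithm, and normalize $\hat w_l$ and its reference output $\tilde w$ to unit length. For the actual pair $(\lambda,K)$ of Appendix B.2, define

$$
X(u)=\sum_{k\in K}u_kf_\lambda(b_k,g_k),\qquad A=10M\sqrt{m\log d}.
$$

Set $X=0$ if $\lambda$ is not admissible.

*The statistic is small for the reference output.* Fix a candidate set $F$. Condition on $b$, the retained rows, $\tilde w$ and the columns in $F$, and suppose that $\lambda(F)$ is admissible. By the first identity of Lemma D.1, the terms $f_{\lambda(F)}(b_k,g_k)$ for $k\in K(F)$ are independent and centered. Hoeffding's inequality and a union bound over at most $d^m$ sets $F$ give $\Pr[|X(\tilde w)|>A]=o(1)$.

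Given $S$, both outputs are independent of $b$. The inequality in Definition 5.1 therefore extends to events that also involve $b$. Hence

$$
\Pr[\,|X(\hat w_l)|>A\,]\le\delta+o(1). \tag{12}
$$

*The statistic tracks the signal for a forget-only output.* Take $H=[m]\setminus\{l\}$, and let the unit vector $u$ be the output of a sign rule. Condition on the rule's inputs. By the second identity of Lemma D.1, the terms $f_\lambda(b_k,g_k)-\tilde b_k$ are independent, centered and bounded by $2M$. Therefore

$$
\Pr\Big[\Big|\sum_{k\in K}u_k\big(f_\lambda(b_k,g_k)-\tilde b_k\big)\Big|>A\Big]\le2e^{-A^2/(8M^2)}\le2d^{-12m}.
$$

By Lemma B.1 with $B=0$, the corresponding event for $\hat w_l$ has probability $o(1)$.

W.h.p. $\tilde b=b$, and the $m$ coordinates outside $K$ contribute at most $\sqrt mL\le A$ to $\langle\hat w_l,b\rangle$. Together with (12), this gives $|\langle\hat w_l,b\rangle|\le3A$ with probability at least $1-\delta-o(1)$.

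Finally, $\nu A=\nu m\,d^{o(1)}\le d^{-\alpha/2+o(1)}\to0$. By (11), the accuracy on this event is $1/2+o(1)$, and elsewhere it is at most one. Hence $\mathbb E\operatorname{acc}(\hat w_l)\le(1+\delta)/2+o(1)$. ∎
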